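# A SHORT PROOF OF THE CONVERGENCE RATES FOR JOINT ESTIMATION OF COVARIANCE MATRICES VIA CHOLESKY DECOMPOSITION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Jiang (2012) estimates several covariance matrices together by imposing a sparse group LASSO or sparse $l_\infty$ penalty on their Cholesky factors. The main theorem of that thesis gives the Frobenius rates $\sqrt{s\log p/n}$ for the autoregressive matrices and $\sqrt{p\log p/n}$ for the variance matrices. We give a short, self-contained proof in the same setting: a fixed number of normal groups, eigenvalues bounded away from zero and infinity, growing dimension $p$, and $(s+p)\log p/n\to0$. The penalty level is a sufficiently large constant times $\sqrt{\log p/n}$. This is the level that the original proof needs. The printed statement omits the square root, and we show that it is false in that form.

Our proof holds the variances at their estimated values and compares each estimated row with two others, the row of the identity matrix and the true row. It applies to every local or global minimizer.

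## LIST OF NOTATIONS

| Symbol | Meaning |
|---|---|
| $\lvert x\rvert_q$ | $l_q$ norm of the entries of a vector or array $x$ |
| $\lVert A\rVert$, $\lVert A\rVert_F$ | Operator norm and Frobenius norm of a matrix $A$ |
| $e_k$ | The $k$th coordinate vector of $\mathbb R^p$ |
| $r$ | $\sqrt{\log p/n}$ |

# CHAPTER 1. Introduction

The Cholesky decomposition turns the estimation of a covariance matrix into a sequence of regressions and keeps the estimate positive definite. When several groups have similar structures, their regressions can be linked by a penalty. The resulting objective function is not convex, because the regression variances are unknown. We show that this difficulty is removed by one elementary bound on the estimated variances. This chapter collects the background.

## 1.1 Cholesky Decomposition

A positive definite $p\times p$ matrix $\Sigma_0$ has a unique decomposition
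$$T_0\Sigma_0T_0'=D_0=\operatorname{diag}(\sigma_{01},\dots,\sigma_{0p}),$$
where $T_0$ is lower triangular with unit diagonal (see Pourahmadi 1999). Write the $k$th row of $T_0$ as a column vector $t_k$. If the eigenvalues of $\Sigma_0$ lie in $[1/c,c]$, then
$$(\Sigma_0t_k)_l=0\quad(l<k),\qquad 1/c\le\sigma_{0k}\le c,\qquad \|T_0\|\le c. \tag{1.1}$$

The first property holds because $\Sigma_0T_0'=T_0^{-1}D_0$ is lower triangular. For the second, $\sigma_{0k}=t_k'\Sigma_0t_k\ge1/c$ because $|t_k|_2\ge1$, and $\Sigma_0=T_0^{-1}D_0(T_0^{-1})'$ gives $\sigma_{0k}\le(\Sigma_0)_{kk}\le c$. The third follows from $|T_0'x|_2^2/c\le x'D_0x\le c|x|_2^2$.

## 1.2 Penalties with Group Effect

For $x\in\mathbb R^J$ and $\lambda,\beta\ge0$, let
$$g(x)=\lambda|x|_1+\beta|x|_q,\qquad q\in\{2,\infty\}.$$
The choice $q=2$ gives Jiang's GL-JMEC method, and $q=\infty$ gives the IL-JMEC method. In both cases $g$ is a seminorm, $g$ does not increase when a coordinate is set to zero, and
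$$a|x|_1\le g(x)\le b|x|_1,\qquad a=\lambda+\beta/J,\quad b=\lambda+\beta. \tag{1.2}$$
We use nothing else about $g$, so one argument covers both methods.

# CHAPTER 2. Literature Review

## 2.1 Penalized Approaches

Huang et al. (2006) introduced the $l_1$ penalized likelihood for one Cholesky factor. Lam and Fan (2009, Section 4) studied its convergence rates. They followed the method of Rothman et al. (2008), which expands the likelihood at the true parameter and shows that it increases on the boundary of a small neighborhood.

Jiang (2012, Theorem 3.1) applied that method to several groups. The proof expands the log determinant with an integral remainder and bounds five terms in which the errors of $T$ and $D$ are mixed. Kang and Deng (2017) refer to this proof for their own rates. Kang, Lian and Deng (2023) treat each block of a block Cholesky decomposition with the other block fixed, again by local expansions.

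A second line of work concerns regression. The basic inequality for the LASSO compares the estimate with the true coefficient vector and splits the penalty along the true support (see Bickel et al. 2009, and Lounici et al. 2011 for groups). Sun and Zhang (2012) use it for the scaled LASSO, a jointly convex criterion with unknown variance. They also compare the estimated variance with the mean square of the true errors. We borrow both ideas. Comparing a LASSO fit with the zero coefficient vector is a familiar device as well. General bounds for all stationary points of nonconvex criteria, under restricted strong convexity and a side constraint, are given by Loh and Wainwright (2015).

## 2.2 Motivation and Significance

The boundary method produces some local minimizer near the truth. Since the objective is not convex (see Khare et al. 2016), more work is needed to reach the global minimizer. There is also a difficulty with the two separate rates. Jiang checks positivity when the errors of $T$ and $D$ both lie on their boundary spheres, which is only part of the boundary of the product neighborhood.

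Both difficulties disappear if we start from the minimizer itself. Its variances automatically lie between the extreme eigenvalues of the sample covariance matrix. With these variances fixed, what remains is a penalized least squares problem with bounded weights. The tools are standard, and our contribution is this reduction. It has three benefits.

1. No Taylor expansion, Kronecker product, localization or restricted eigenvalue argument is needed. The deterministic part consists of two comparisons and one quadratic identity.
2. The two rates are obtained one after the other, so no mixed terms arise.
3. The result covers all local and global minimizers, and the bound for the variance matrices is slightly sharper.

Chapter 3 states the model and the results, and Chapter 4 concludes. The proofs are in the Appendix.

# CHAPTER 3. Model Description

## 3.1 Penalized Joint Normal Likelihood Function

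There are $J$ groups, with $J$ fixed. Group $j$ consists of $n$ independent observations from $N(\mu^{(j)},\Sigma_0^{(j)})$ in dimension $p\ge2$. Let $S^{(j)}$ be its centered sample covariance matrix with divisor $n$. Let $T_0^{(j)}$, $D_0^{(j)}$ and $t_k^{(j)}$ be as in Section 1.1. We minimize
$$Q(T,D)=\sum_{j=1}^J\Big\{\log\det D^{(j)}+\operatorname{tr}\big[(D^{(j)})^{-1}T^{(j)}S^{(j)}T^{(j)\prime}\big]\Big\}+\sum_{k>l}g\big(T^{(1)}_{kl},\dots,T^{(J)}_{kl}\big) \tag{3.1}$$
over unit lower triangular $T^{(j)}$ and positive diagonal $D^{(j)}$. This is the normalization used in Jiang's proof. Formulas (3.14) and (3.16) of the thesis are $nQ$, with threshold parameters $n\lambda$ and $n\beta$.

Call $(\hat T,\hat D)$ a *blockwise minimizer* if $\hat T$ minimizes $Q(\cdot,\hat D)$ and $\hat D$ minimizes $Q(\hat T,\cdot)$. Every local minimizer is a blockwise minimizer. Indeed, $Q$ is convex in $T$, and for $w>0$ the only critical point of $x\mapsto\log x+w/x$ is its global minimum $x=w$.

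When $n>p$, the matrices $S^{(j)}$ are almost surely positive definite. Minimizing over $D$ then leaves a continuous coercive function of $T$, so a global minimizer exists.

## 3.2 Main Results

Let $Z$ be the set of positions $(k,l)$, $k>l$, at which at least one $T_0^{(j)}$ is nonzero, and let $s=|Z|$. The dimension, the true matrices and the threshold parameters may depend on $n$. We assume that, for a constant $c>1$,
$$\text{all eigenvalues of }\Sigma_0^{(1)},\dots,\Sigma_0^{(J)}\text{ lie in }[1/c,c]. \tag{3.2}$$

**Theorem 3.1.** *Assume (3.2) and $(s+p)\log p/n\to0$. Assume that $p\to\infty$, or that $s\ge1$ for all $n$. Suppose that, for a constant $K$,*
$$16Jc^2\sqrt{\log p/n}\le\lambda+\beta\le K\sqrt{\log p/n}. \tag{3.3}$$
*Then, for both penalties and uniformly over all blockwise minimizers of (3.1),*
$$\sum_{j=1}^J\|\hat T^{(j)}-T_0^{(j)}\|_F=O_p\Big(\sqrt{s\log p/n}\Big), \tag{3.4}$$
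$$\sum_{j=1}^J\|\hat D^{(j)}-D_0^{(j)}\|_F=O_p\Big(\sqrt{p/n}+\sqrt{ps}\,\frac{\log p}{n}\Big)=O_p\Big(\sqrt{p\log p/n}\Big). \tag{3.5}$$

The thesis lets $p$ grow with $n$, and the alternative $s\ge1$ adds the case of bounded $p$. When $s=0$, (3.4) means that $\hat T=T_0$ with probability tending to one. The rates for the covariance and precision matrices follow.

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, put $\hat\Omega^{(j)}=\hat T^{(j)\prime}(\hat D^{(j)})^{-1}\hat T^{(j)}$, $\hat\Sigma^{(j)}=(\hat\Omega^{(j)})^{-1}$ and $\Omega_0^{(j)}=(\Sigma_0^{(j)})^{-1}$. Then*
$$\sum_{j=1}^J\Big(\|\hat\Omega^{(j)}-\Omega_0^{(j)}\|_F+\|\hat\Sigma^{(j)}-\Sigma_0^{(j)}\|_F\Big)=O_p\Big(\sqrt{(s+p)\log p/n}\Big).$$

Condition (3.3) differs from the printed condition $\lambda+\beta=O(\log p/n)$. The last step of Jiang's proof needs $\lambda+\beta/J$ to exceed a large multiple of $\sqrt{\log p/n}$, and it needs $(\lambda+\beta)/\sqrt{\log p/n}$ to be bounded. These are the two sides of (3.3). The next result shows that the correction cannot be avoided. It is not used in proving the theorems.

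**Proposition 3.3.** *Assume (3.2), $p\to\infty$, $p\log p/n\to0$ and $\lambda+\beta=O(\log p/n)$. With probability tending to one, every blockwise minimizer satisfies*
$$\|\hat T^{(1)}-T_0^{(1)}\|_F\ge\frac1{5c^2}\sqrt{p/n}.$$
*Hence (3.4) fails under the printed condition whenever $s\log p=o(p)$, for example when $s=1$.*

If the printed condition is read in the normalization $nQ$, the penalty is smaller still and the proposition again applies.

# CHAPTER 4. Conclusion

With the penalty level corrected to (3.3), Jiang's convergence rates follow from the LASSO basic inequality and an automatic bound on the estimated variances. They hold for every blockwise minimizer, and so for every fixed point of alternating minimization over $T$ and $D$.

The argument needs well conditioned sample covariance matrices. The growth condition of the original theorem provides this, since it implies $p/n\to0$. We have not treated the separate support recovery statement in Theorem 3.3 of the thesis.

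# APPENDIX A

## A.1 Two Lemmas

The first lemma is deterministic and contains the main argument. Define
$$\eta=\max_j\max_{l<k}\big|(S^{(j)}t_k^{(j)})_l\big|,\qquad \tilde D^{(j)}=\operatorname{diag}\big(t_k^{(j)\prime}S^{(j)}t_k^{(j)}\big)_{k\le p},\qquad \Delta^{(j)}=\hat T^{(j)}-T_0^{(j)}.$$

**Lemma A.1.** *Suppose that the eigenvalues of all $S^{(j)}$ lie in $[m,M]$, where $m>0$. Put $\rho=\sqrt J\,(M/m)(b+2\eta/m)$. For every blockwise minimizer and every $j$:*

*(i) the diagonal entries of $\hat D^{(j)}$ lie in $[m,M]$;*

*(ii) $\|\Delta^{(j)}\|_F\le\rho p$, and $\|\Delta^{(j)}\|_F\le\rho\sqrt s$ if $2\eta\le ma$;*

*(iii) $\|\hat D^{(j)}-\tilde D^{(j)}\|_F\le2M\rho\sqrt p\,\|\Delta^{(j)}\|_F$.*

**Proof.** The function $Q$ is a sum over rows, so fix a row $k$. Write $t_j$ and $u_j$ for the true and estimated rows in group $j$, write $\hat\sigma_j=\hat D^{(j)}_{kk}$, and abbreviate $S^{(j)}$ to $S_j$. Blockwise minimality says that $\hat\sigma_j=u_j'S_ju_j$ and that $u=(u_1,\dots,u_J)$ minimizes
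$$F(v)=\sum_j\frac{v_j'S_jv_j}{\hat\sigma_j}+P(v),\qquad P(v)=\sum_{l<k}g(v_{1l},\dots,v_{Jl}),$$
over all $v$ with $v_{jk}=1$ and $v_{jl}=0$ for $l>k$.

*Step 1: comparison with the identity row.* Replacing one $u_j$ by $e_k$ does not increase $P$. By minimality, it cannot decrease the quadratic term. Since also $|u_j|_2\ge1$,
$$m\le u_j'S_ju_j\le e_k'S_je_k\le M.$$
This proves (i).

*Step 2: comparison with the true row.* Put $\delta_j=u_j-t_j$ and $\delta=(\delta_1,\dots,\delta_J)$. Each $\delta_j$ is supported on $l<k$, so
$$u_j'S_ju_j-t_j'S_jt_j=\delta_j'S_j\delta_j+2\delta_j'S_jt_j,\qquad |\delta_j'S_jt_j|\le\eta|\delta_j|_1. \tag{A.1}$$

Let $A=\{l:(k,l)\in Z\}$ and $s_k=|A|$. Let $\delta_A$ consist of the $Js_k$ entries $\delta_{jl}$ with $l\in A$, and let $\delta_{A^c}$ consist of the rest. Then
$$\frac mM|\delta|_2^2-\frac{2\eta}m|\delta|_1\le P(t)-P(u)\le b|\delta_A|_1-a|\delta_{A^c}|_1.$$
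The first inequality is $F(u)\le F(t)$, combined with (A.1) and Step 1. The second uses (1.2), the triangle inequality for $l\in A$, and $t_{jl}=0$ for the other $l<k$. Rearranging gives
$$\frac mM|\delta|_2^2\le\Big(b+\frac{2\eta}m\Big)|\delta_A|_1+\Big(\frac{2\eta}m-a\Big)|\delta_{A^c}|_1.$$

The right side is always at most $(b+2\eta/m)\sqrt{Jp}\,|\delta|_2$. If $2\eta\le ma$, it is at most $(b+2\eta/m)\sqrt{Js_k}\,|\delta|_2$. Therefore
$$|\delta|_2\le\rho\sqrt p,\qquad\text{and}\qquad|\delta|_2\le\rho\sqrt{s_k}\ \text{ if }2\eta\le ma. \tag{A.2}$$
Squaring and summing over $k$ proves (ii).

*Step 3: the variances.* By (A.1), the first bound in (A.2), and $2\eta\le M\rho$,
$$|\hat\sigma_j-t_j'S_jt_j|\le\big(M|\delta_j|_2+2\eta\sqrt p\big)|\delta_j|_2\le2M\rho\sqrt p\,|\delta_j|_2.$$
Squaring and summing over $k$ proves (iii). ∎

The second lemma contains the probability estimates. From now on $m=1/(2c)$ and $M=2c$, and $\mathcal E$ is the event that the eigenvalues of all $S^{(j)}$ lie in $[m,M]$.

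**Lemma A.2.** *Assume (3.2) and $p/n\to0$. Then:*

*(i) $\Pr(\mathcal E)\to1$;*

*(ii) $\Pr(\mathcal E\cap\{\eta>2cxr\})\le Jp^{2-x^2}$ for every $x>0$;*

*(iii) $E\|\tilde D^{(j)}-D_0^{(j)}\|_F^2\le2c^2p/n$ for every $j$.*

**Proof.** We treat one group and omit $j$. Union bounds then cover all groups. The matrix $nS$ is distributed as $X'X$, where $X$ has $n-1$ independent $N(0,\Sigma_0)$ rows (Anderson 2003, Section 3.3). So we may take $S=X'X/n$.

(i) Let $B=\Sigma_0^{-1/2}S\Sigma_0^{-1/2}-I$. For a unit vector $v$, the variable $W=n(v'Bv+1)$ is $\chi^2_{n-1}$. Its moment generating function gives $Ee^{\theta(W-n)}\le e^{2n\theta^2-\theta}$ for $|\theta|\le1/4$. Markov's inequality with $\theta=\pm1/16$ yields
$$\Pr(|v'Bv|>1/4)\le3e^{-n/128}.$$
The unit sphere has a $1/4$-net of at most $9^p$ points, and $\|B\|\le2\max|v'Bv|$ over this net (Vershynin 2012, Lemmas 5.2 and 5.4). Hence $\Pr(\|B\|>1/2)\le3\cdot9^pe^{-n/128}\to0$. When $\|B\|\le1/2$, the eigenvalues of $S$ lie in $[m,M]$.

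(ii) By (1.1), the vector $Xt_k\sim N(0,\sigma_{0k}I)$ is independent of the first $k-1$ columns of $X$. Let $S_{<k}$ be the leading $(k-1)\times(k-1)$ block of $S$. Conditionally on those columns,
$$\big((St_k)_l\big)_{l<k}\sim N\big(0,\ \sigma_{0k}S_{<k}/n\big). \tag{A.3}$$
Thus $(St_k)_l=\xi\sqrt{\sigma_{0k}S_{ll}/n}$ with $\xi$ standard normal. On $\mathcal E$ we have $\sigma_{0k}S_{ll}\le2c^2$. So $|(St_k)_l|>2cxr$ forces $|\xi|>x\sqrt{2\log p}$, which has probability at most $p^{-x^2}$. There are fewer than $Jp^2$ triples $(j,k,l)$.

(iii) The variable $nt_k'St_k/\sigma_{0k}$ is $\chi^2_{n-1}$. Therefore $E(t_k'St_k-\sigma_{0k})^2=\sigma_{0k}^2(2n-1)/n^2\le2c^2/n$. Sum over $k$. ∎

## A.2 Proof of Theorems

**Proof of Theorem 3.1.** The growth condition implies $p/n\to0$, so $\Pr(\mathcal E)\to1$ and Lemma A.1 applies on $\mathcal E$. Lemma A.2(ii) and $p\ge2$ give $\eta=O_p(r)$. Since $b\le Kr$, we have $\rho=O_p(r)$.

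By (3.3), $a\ge b/J\ge16c^2r$, so $ma/2\ge4cr$. Lemma A.2(ii) with $x=2$ now gives
$$\Pr(\mathcal E\cap\{2\eta>ma\})\le J/p^2.$$
If $p\to\infty$, Lemma A.1(ii) gives $\|\Delta^{(j)}\|_F\le\rho\sqrt s$ with probability tending to one. This proves (3.4).

If instead $s\ge1$, fix an integer $p_0$. Use the first bound of Lemma A.1(ii) when $p\le p_0$ and the second when $p>p_0$. Then $\|\Delta^{(j)}\|_F\le p_0\rho\sqrt s$ outside an event of probability at most $J/p_0^2+o(1)$. Since $p_0$ is arbitrary, (3.4) follows again.

Finally, Lemmas A.1(iii) and A.2(iii) give
$$\|\hat D^{(j)}-D_0^{(j)}\|_F\le\|\tilde D^{(j)}-D_0^{(j)}\|_F+2M\rho\sqrt p\,\|\Delta^{(j)}\|_F=O_p\big(\sqrt{p/n}+\sqrt{ps}\,r^2\big).$$
Since $\sqrt s\,r\to0$, this proves (3.5). None of the bounds depends on the choice of minimizer. ∎

**Proof of Theorem 3.2.** Omit $j$ and write
$$\hat\Omega-\Omega_0=\Delta'\hat D^{-1}\hat T+T_0'\hat D^{-1}(D_0-\hat D)D_0^{-1}\hat T+T_0'D_0^{-1}\Delta.$$
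By (1.1), Lemma A.1(i) and (3.4), the operator norms of $T_0$, $D_0^{-1}$, $\hat D^{-1}$ and $\hat T$ are $O_p(1)$. Hence
$$\|\hat\Omega-\Omega_0\|_F=O_p(1)\big(\|\Delta\|_F+\|\hat D-D_0\|_F\big)=O_p\big(\sqrt{s+p}\;r\big).$$
This tends to zero in probability, so the smallest eigenvalue of $\hat\Omega$ is at least $1/c-o_p(1)$. Thus $\|\hat\Sigma\|=O_p(1)$, and the identity $\hat\Sigma-\Sigma_0=\hat\Sigma(\Omega_0-\hat\Omega)\Sigma_0$ gives the same rate for $\hat\Sigma$. ∎

**Proof of Proposition 3.3.** Work on $\mathcal E$. Use the notation of Lemma A.1 for row $k=p$ and group $j=1$, and omit $j$. Put $z=((St)_l)_{l<p}$.

Changing $u_l$ by $h$ changes the penalty by at most $b|h|$. Minimality therefore gives $|(Su)_l|\le b\hat\sigma/2\le bM/2$ for $l<p$. Since $St=Su-S\delta$,
$$|z|_2\le M|\delta|_2+Mb\sqrt p/2.$$

By (A.3), the variable $nz'S_{<p}^{-1}z/\sigma_{0p}$ is $\chi^2_{p-1}$, so it exceeds $p/2$ with probability tending to one. In that case $|z|_2^2\ge m\sigma_{0p}p/(2n)\ge p/(4c^2n)$. Also $b\sqrt n=O(\log p/\sqrt n)\to0$. Combining these bounds gives
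$$\|\Delta^{(1)}\|_F\ge|\delta|_2\ge\Big(\frac1{4c^2}-o(1)\Big)\sqrt{p/n},$$
which proves the proposition. ∎
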